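# CONVERGENCE OF DOUBLING REGIONS IS UNDECIDABLE IN THREE-PLAYER BACKGAMMON-LIKE GAMES ON FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the three-player doubling game of Ju et al., in which one acceptance binds both opponents, with their triangle walk replaced by an arbitrary finite Markov chain. We construct chains with arbitrarily small steps for which, in every stationary equilibrium, the decision to double with $k$ doubles remaining follows the run of a prescribed Turing machine. Hence the decision regions need not have a limit as $k\to\infty$, and whether they do is undecidable. The payoffs can oscillate by an amount independent of the step size. With two players, payoffs always converge along even and along odd $k$, and their convergence is decidable.

## 1. INTRODUCTION

### 1.1. Background on doubling

Keeler and Spencer [KS] modeled a backgammon player's chance of winning by Brownian motion, and found that one should double at $4/5$. Ju et al. [JLM+] showed that with only $k$ doubles remaining the threshold is $\frac45+\frac15(-\frac14)^k$. They also introduced a three-player game driven by a random walk in a triangle. They treated the case of one double, and asked whether the decision regions approach a limiting shape as more doubles are allowed.

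The two-player formula uses only the hitting probabilities of a continuous fair game. One might hope for a similarly general three-player theory, giving at least convergence whenever the steps are small. We show that no such theorem exists, and that no algorithm can identify the walks for which convergence holds.

### 1.2. The stochastic game

1.2.1. *Positions and evaluation.* A *walk* is a finite Markov chain with rational transition probabilities. It has one absorbing position for each player, that player's *victory*, and it is absorbed almost surely. The *evaluation* of a position is its vector of absorption probabilities. The *step size* is the largest change that one transition can make in a coordinate of the evaluation. As in backgammon, different positions may have the same evaluation.

1.2.2. *The game.* We use the rules of [JLM+, Section 4.2], with one acceptance sufficient. The players are $A,B,C$, and the winner collects the stake from each opponent. The two players other than the last doubler are the *holders* of the cube.

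At a nonabsorbing position with $k\ge1$ doubles remaining, the holders are asked in alphabetical order whether to double. If neither does, or if $k=0$, the walk takes a step. If one does, the two opponents answer in alphabetical order. If both fold, the doubler wins. Otherwise everyone's stake doubles, $k$ drops by one, and the new holders are asked at the same position. In our walks every nonabsorbing position has a strictly positive evaluation, so the ejection rule of [JLM+] never applies.

1.2.3. *Equilibria and decision regions.* Strategies are stationary and may be randomized. They depend on the position, on $k$, on the last doubler, and on the answers already given in the current round. An *equilibrium* is a profile in which every answer given with positive probability maximizes the expected payoff of the player giving it.

For each $k$ the payoffs are bounded and the game ends almost surely under every profile. Thus no deviation from an equilibrium is profitable, and payoffs are continuous in the profile. Kakutani's theorem, applied for $k=1,2,\dots$ in turn, shows that equilibria exist, as in [Fin].

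Given an equilibrium, let $v_k^j(P)\in\mathbb R^3$ be the payoff vector per unit stake at $P$ when $k$ doubles remain and $j$ doubled last. We call $k$ the *level*. The coordinates $v^j_{k,i}(P)$ sum to zero. The *decision regions* at level $k$ are the folding regions $\{v^i_{k-1,l}\le-\frac12\}$ for $l\ne i$, and the doubling regions, where a double by a holder $i$ pays $i$ at least $v^j_{k,i}$.

### 1.3. Main results

In Section 2 we record for comparison what an elementary monotonicity argument gives for two players who alternate doubles.

**Proposition 1.1.** *For every two-player walk, the payoffs converge along even $k$ and along odd $k$. It is decidable whether the two limits agree.*

Sections 3 and 4 treat three players. A *machine* is a deterministic one-tape binary Turing machine, together with its input and a set of *marked* states. A machine that halts stays in its final configuration.

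**Theorem 1.2.** *Fix $\delta>0$. There is an integer $k_0$ and a polynomial-time construction that assigns to each machine $M$ a three-player walk of step size at most $\delta$ and a position $P_*$, such that the following hold in every equilibrium.*

1. *Let $m\ge0$, and suppose that $A$ and $B$ hold the cube with $k=k_0+m$ doubles remaining. Then $A$ doubles at $P_*$ with probability $1$ if $M$ is in a marked state after $\lceil m/7\rceil$ steps, and with probability $0$ otherwise.*
2. *For $k\ge k_0$, the difference $v^C_{k,B}(P_*)-v^C_{k,C}(P_*)$ takes one fixed value in the first case and another in the second. These values differ by more than $1/400$.*
3. *If $M$ halts, then all payoffs converge and all decision regions are eventually constant in $k$.*

**Corollary 1.3.** *Fix $\delta>0$, and consider three-player walks of step size at most $\delta$.*

1. *It is undecidable whether the decision regions are eventually constant, and whether the payoffs converge. This holds even if all equilibria are promised to give the same answer.*
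2. *For some such walk, in every equilibrium, neither the payoffs nor the decision regions converge along any infinite arithmetic progression of values of $k$.*

We do not assume the principle of indifference in [JLM+, Theorem 4.3], which prescribes doubling when both opponents first become willing to fold. The argument for it takes $2$ to be the most that a doubler can gain. However, the last double at evaluation $(0.8,0.19,0.01)$ is accepted by $B$ and is worth $2.8$ to $A$. Section 4 exploits this effect, and the principle fails for our walks.

Two-player doubling with jumps has been studied through approximations by Higgins [Hig]. For general multiplayer stochastic games, Ummels and Wojtczak [UW] proved undecidability results about equilibria whose strategies use memory. Renault and Ziliotto [RZ] showed that the set of discounted equilibrium payoffs can diverge as the discount factor tends to $1$, although the set of stationary equilibrium payoffs always converges.

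The closest work in method is by Balaji et al. [BKNPS], who make value iteration in a Markov decision process run a program at an exponentially shrinking scale. We borrow that idea, along with the tape encoding of Siegelmann and Sontag [SS]. Here only the walk can be designed, since the payoffs are fixed and both holders may double everywhere. The shrinking signal must also be turned into an oscillation of fixed size.

## 2. TWO-PLAYER GAMES WITH AN ARBITRARY WALK

*Proof of Proposition 1.1.* Let $V_k=(V_k^A,V_k^B)$ list each player's payoffs when holding the cube. Then $V_k=\Gamma V_{k-1}$, where $(\Gamma V)^A$ is the value of optimally stopping the walk with reward $\min(1,-2V^B)$ and terminal payoff $\pm1$, and symmetrically for $B$.

The map $\Gamma$ is continuous and reverses order. Also $\Gamma V\ge V_0$ for all $V$, since one may never double. Hence $V_{2m}$ increases and $V_{2m+1}$ decreases, each to a fixed point of $\Gamma^2$. Any fixed point $V$ of $\Gamma^2$ satisfies $V_0\le V\le V_1$, and so lies between these limits. The limits therefore agree exactly when $\Gamma^2$ has a single fixed point.

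Finally, $\Gamma$ is a maximum over finitely many stopping sets, so it is piecewise affine with computable rational coefficients. Uniqueness of the fixed point is then a sentence in the first-order theory of the real field, which is decidable [Tar]. $\square$

## 3. THREE-PLAYER GAMES ON A STAR

### 3.1. When a holder waits

Let $e_i$ be the vector with $2$ in coordinate $i$ and $-1$ elsewhere, so that $e_A+e_B+e_C=0$. The two lemmas below are proved in Appendix A.

**Lemma 3.1.** *Suppose $i$ doubles at $P$ at level $k$, and let $v=v^i_{k-1}(P)$. The outcome is $2v$ if some opponent $l$ has $v_l>-\frac12$, and is $e_i$ if both have $v_l<-\frac12$. Each opponent $l$ always gets at least $2v_l$. If $v_i\le1$, the outcome is $2v$.*

Fix an equilibrium, a level $k\ge1$ and a last doubler. Let $Y$ be the payoff of a holder $l$, and let $S$ be a set of nonabsorbing positions. A *barrier* for $l$ on $S$ is a function $\varphi$, defined on $S$ and its successors, such that

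- $\varphi$ is subharmonic on $S$, that is, at most its average after one step;
- on $S$, a double by $l$ pays $l$ at most $\varphi$, and a double by the other holder pays $l$ at least $\varphi$;
- $Y\ge\varphi$ at the successors outside $S$.

A position is *slack* for $l$ if $Y>\varphi$ there.

**Lemma 3.2.** *We have $Y\ge\varphi$ on $S$. Suppose moreover that $P\in S$ has a slack successor.*

1. *If the other holder's double at $P$ pays $l$ more than $\varphi(P)$, then $l$ does not double at $P$, and $P$ is slack.*
2. *If the other holder also has a barrier and a slack successor at $P$, then nobody doubles at $P$, and $P$ is slack for both.*
3. *In any case, $l$ can double at $P$ only if $l$ is asked first and the other holder would surely double there.*

### 3.2. The star

Put
$$d_k=\frac47+\frac37\Big(-\frac16\Big)^k,\qquad u_k=\frac{1-d_k}{2+d_k}.$$
Then
$$(1+u_k)d_k=1-2u_k,\qquad d_{k+1}-(1-d_{k+1})u_k=\tfrac12. \tag{3.1}$$
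For $k\ge1$ we have $\frac12=d_1\le d_k\le d_2=\frac7{12}$ and $0.16<u_k\le0.2$.

Fix an even $K\ge2$ with $d_K-d_{K-1}\le\delta$, and write
$$c=d_K=\tfrac47+\varepsilon,\quad b=d_{K-1}=\tfrac47-6\varepsilon,\quad d=d_{K+1}=\tfrac47-\tfrac\varepsilon6,\quad u=u_K.$$
Let $\bar d_k=d_{\min(k,K)}$ and $\bar u_k=u_{\min(k,K)}$. Fix a finite rational set $T\subset[0,1]$ with gaps at most $\delta$ that contains $0,\frac1{100},\frac34,d_0,\dots,d_K$ and misses $(b,c)$. Let $t_1$ be its least positive element.

An *$i$-leg* is a line of positions with increasing *heights*, running between a *foot* of height $0$ and a *top*. From a position on the leg, the walk moves to one of the two neighbors so that the expected height is unchanged.

The star is specified by *nodes* $0,\dots,n$ and finitely many *gates*. A gate has a source node, a target node other than $0$, a rational height $\tau\in[\frac47-2\varepsilon,c)$ and a rational weight $w>0$. The positions and moves are as follows.

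- Each node $h$ and player $i$ have a *hub* $O_{h,i}$ and a *return $i$-leg*. This leg has heights $T\cap(0,1)$ and foot $O_{h,i}$. Its top is the victory of $i$, at height $1$.
- The three hubs of node $0$ are a single position $O$, whose return legs are the *main legs*. From $O$ the walk enters a uniformly chosen main leg at height $t_1$.
- Each gate and player $i$ have a *gate $i$-leg*, with heights $(T\cap(0,c))\cup\{\tau\}$ and foot $O$. Its top is the position of height $c$ on the source's return $i$-leg.
- From $O_{h,j}$ with $h\ne0$, the walk chooses $i$ uniformly and enters an $i$-leg at height $t_1$. If $i\ne j$, it uses each gate with target $h$ with probability equal to that gate's weight. In all other cases it uses the main leg.

Assign the center of the triangle to each hub. Assign to height $t$ on an $i$-leg the point a fraction $t$ of the way from the center to vertex $i$. This assignment is a martingale, so it is the evaluation, and the step size is at most $\delta$.

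Let $W$ be the largest total weight of the gates with a common target. Throughout, "$W$ is small" means that $W$ is below a positive bound depending only on $\delta$ and the choices made from it.

### 3.3. Solving the star

Let $\kappa=2(1-c)/c$, and define
$$\lambda_\tau(s)=\min\{1,\ 2\tau-2(1-\tau)u-\kappa\tau s\},\qquad \Phi_\tau(s)=\frac{\lambda_\tau(s)-2u}{\tau}-(1+u).$$
Set $s_k(h)=0$ if $k\le K$ or $h=0$. Otherwise set
$$s_k(h)=\frac{t_1}{3}\sum_{g\text{ with target }h}w_g\,\Phi_{\tau_g}\big(s_{k-1}(\text{source of }g)\big). \tag{3.2}$$

**Proposition 3.3.** *If $W$ is small, then in every equilibrium $v_k^j$ is the expected outcome of the following rule.*

- *On the legs of a holder $i$, stop with payoff $e_i$ at all heights $t\ge\bar d_k$.*
- *If $k>K$, also stop at height $\tau$ on each gate leg of a holder $i$, with payoff $\lambda e_i$, where $\lambda=\lambda_\tau(s_{k-1}(\mathrm{source}))$.*

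*Each such $\lambda$ exceeds $\tau/c$.*

*Proof.* The case $k=0$ is clear. Assume the statement for all levels up to $m=k-1$.

*Step 1: the payoffs at level $m$.* These lie in $[-1,2]$. On the main $i$-leg,
$$v^i_m=\big(t-(1-t)\bar u_m\big)e_i,\qquad v^j_m=\frac{t}{\bar d_m}e_i-\Big(1-\frac t{\bar d_m}\Big)\bar u_me_j\quad(j\ne i,\ t\le\bar d_m). \tag{3.3}$$
Indeed, these functions are affine along the legs, take the correct stopping values, and are harmonic at $O$ by (3.1). For $m\le K$ the same formulas hold on every leg, for the same reason.

Now let $m>K$. For last doubler $j$, the payoffs at height $t_1$ on the two holders' legs of a gate sum to
$$-\big(2u+t_1(\lambda-2u)/\tau\big)e_j.$$
On their main legs the sum is $-(2u+t_1(1+u))e_j$. Therefore, for every $m$,
$$v^j_m(O_{h,j})=-(\bar u_m+s_m(h))e_j. \tag{3.4}$$
The step from any hub can be coupled with the step from $O$, except with probability $2W/3$. So at every hub, each coordinate of $v^l_m$ is within $2W$ of that of $-\bar u_me_l$. In particular $|s_m|\le W$.

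By (3.4), on every $i$-leg we have $v^i_m=re_i$, where $r$ is affine and increasing in $t$:
$$r=t-(1-t)\bar u_m-\begin{cases}(1-t)s_m(h)&\text{on the return leg of }h,\\ \frac12\kappa t\,s_m(h)&\text{on a gate leg with source }h.\end{cases} \tag{3.5}$$
By Lemma 3.1, a double by $i$ there at level $k$ yields $\min(1,2r)e_i$.

Call a position on a leg *early* if $r\le\frac12$ at its upper neighbor. For small $W$, all heights below $\frac12$ are early, and $r\ge\frac12$ at height $\frac7{12}$.

*Step 2: one leg at level $k$.* On an $i$-leg, define $\varphi_l=2v^l_{m,l}$ for each $l\ne i$. There is one exception. On a gate leg with $m>K$, take $\varphi_l=-2\lambda t/\tau$ for $t\le\tau$ and $\varphi_l=-2$ at the top, using the $\lambda$ of level $m$. In both cases $\varphi_l$ is convex in $t$; in the second, this is because $\lambda>\tau/c$. At the top of a gate leg it agrees with the function chosen on the return leg.

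With $l'$ denoting the third player, we have
$$2v^l_{m,l}\le\varphi_l\le2v^{l'}_{m,l},\qquad \varphi_l\le-2r,\qquad v^l_{m,i}\ge2r \tag{3.6}$$
on the leg, and $\varphi_l<-2r$ if $m\ge1$. For $m=0$ these are equalities. For $m\ge1$ it suffices to check them at the foot and at the stopping heights, since everything is affine in between. (For $m\le K$ one need only check a main leg.) At the foot they follow from Step 1. At a stopping height, $v^l_m=v^{l'}_m=\lambda e_i$ for some $\lambda>r$, and they follow again.

Suppose that the foot is slack for both holders, where a holder $i$ uses the function $4r$. For a gate leg, suppose also that its return leg has already been treated. By (3.6) and Lemma 3.1, $\varphi_l$ is a barrier on the leg for each holder $l\ne i$. If $i$ is not a holder, Lemma 3.2(2), applied upward from the foot, shows that nobody doubles on the leg.

Suppose instead that the holders are $i$ and $l$. Wherever $r\le\frac12$, player $i$ can secure $4r$ by doubling. Thus $4r$ is a barrier for $i$ on the early positions, and Lemma 3.2(2) shows that nobody doubles at them.

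If any other positions remain, then $r>\frac12$ at the top, which is slack for $l$. Apply Lemma 3.2(1) downward from the top. It shows that $l$ does not double, except possibly when $m=0$ and $t=\frac12$. There both players' doubles yield $e_i$, so by Lemma 3.2(3) the exception does not affect payoffs.

Hence we may compute payoffs as though only $i$ doubles on an $i$-leg, and never at an early position.

*Step 3: the hubs.* Let $j$ be the last doubler. For each holder $l$, the function $2v^l_{m,l}$ is a barrier on the union of $O$, the opponents' main legs, and the early part of $l$'s main leg. The victory of $j$ is slack for both holders. Applying Lemma 3.2(2) down the main $j$-leg, we find that nobody doubles at $O$ and that $O$ is slack for both. So Step 2 applies to the main legs.

Let a holder $i$ deviate by doubling only at height $\frac7{12}$ on the main $i$-leg. Consider the function equal to $24t/7$ on that leg up to that height, to $-\min(1,2t)$ on the other holder's main leg, and to $-t$ on the main $j$-leg. It is a submartingale until play stops, and it is then at most $i$'s payoff. Therefore a step from $O$ is worth at least
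$$\frac{t_1}{3}\Big(\frac{24}7-2-1\Big)=\frac{t_1}7$$
to each holder.

All payoffs at level $k$ lie in $[-2,4]$. By coupling, a step from any hub is worth at least $t_1/7-4W>0$ to each holder. A holder's own double at a hub pays at most $0$. So the holder asked second passes, and then so does the first. Both holders thus have positive payoffs at every hub, and Step 2 applies to every leg.

*Step 4: where $i$ doubles.* Every possible outcome is now of the form $\lambda e_{i'}$ with $0<\lambda\le1$, and only $e_i$ pays $i$ as much as $2$. On a holder $i$'s legs, the payoff is therefore $e_i$ wherever $r\ge\frac12$. If $k\le K$, then $r=\frac12$ at height $d_k$ by (3.1), and we are done.

Let $k>K$. For small $W$ we have $r(b)<\frac12<r(c)$, so only the heights $b$ and $\tau$ remain. At $b$, waiting until the walk reaches height $c$ or the foot earns at least $2b/c$. When $s_m=0$, doubling earns
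$$4r(b)=2-\frac{70\varepsilon}{2+c}<2-\frac{14\varepsilon}{c}=\frac{2b}c,$$
because $c>\frac12$. This persists for small $W$, so $i$ does not double at $b$. The main legs are now solved, and a holder's payoff at $O$ is $u$.

Never doubling at $\tau$ therefore earns $\omega=2\tau/c+(1-\tau/c)u<2$. When $s_m=0$,
$$4r(\tau)-\omega=\frac{3}{2+c}\Big(\frac{1+c}{c}(c-\tau)-4(d-\tau)\Big).$$
This is positive on all of $[\frac47-2\varepsilon,c]$, since $d<c$, $\;d-\tau\le\frac{11}{18}(c-\tau)$, and $(1+c)/c\ge\frac{19}7>\frac{22}9$. It remains positive for small $W$. So $i$ surely doubles at $\tau$, with outcome $\lambda e_i$ by (3.5), and $2\lambda>\omega>2\tau/c$. $\square$

### 3.4. Programming the star

Write $x^+$ for the coordinatewise positive part of $x$. A *layer* is a map $x\mapsto-G_1x-G_2x^+$, where $G_1,G_2$ are nonnegative rational matrices.

**Lemma 3.4.** *From a machine $M$ one can construct in polynomial time a layer $\mathbb Q^n\to\mathbb Q^n$ and a vector $\zeta_0$ with $\zeta_0(n)=0$, whose orbit $(\zeta_m)$ has the following properties. We have $\zeta_{m+1}(n)=-1$ if $M$ is in a marked state after $\lceil m/7\rceil$ steps, and $\zeta_{m+1}(n)=1$ otherwise. If $M$ halts, then $\zeta_m$ is eventually constant.*

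The proof is in Appendix A.

**Lemma 3.5.** *Given a layer $\mathbb Q^n\to\mathbb Q^n$ and an orbit $(\zeta_m)$, for every sufficiently small rational $\gamma>0$ there are gates with $W=O(\gamma)$ such that, on the nodes $1,\dots,n$,*
$$s_{K+m}=\gamma^{m+1}\zeta_m-\gamma\zeta_0\qquad(m\ge0). \tag{3.7}$$

*Proof.* We have
$$\Phi_\tau(s)=\min\Big\{\frac{1-2u}\tau-1-u,\ \ 1+u-\frac{4u}\tau-\kappa s\Big\}.$$
The kink is at $s=\kappa^{-1}\big(2(1+u)-(1+2u)/\tau\big)$, which increases with $\tau$ and vanishes at $\tau=d$. This gives three kinds of gates.

- For $\tau=4u/(1+u)=\frac47-\frac43\varepsilon<d$, we have $\Phi_\tau(s)=-\kappa s$ for all small $|s|$.
- For any small rational $\theta$, some rational $\tau$ near $d$ gives $\Phi_\tau(s)=\text{const}-\kappa(s-\theta)^+$.
- A gate with source $0$ contributes a constant. It is negative for $\tau=\frac47-2\varepsilon$ and positive for $\tau=d$.

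Let $\theta=-\gamma\zeta_0$. From $h'$ to $h$, place a gate of the first kind with weight $3\gamma(G_1)_{hh'}/(\kappa t_1)$. Place also one of the second kind, with kink $\theta(h')$ and weight $3\gamma(G_2)_{hh'}/(\kappa t_1)$. Omit gates of weight zero. One gate of the third kind per target, of weight $O(\gamma)$, adjusts the constant term so that (3.2) becomes
$$s_k-\theta=-\gamma G_1(s_{k-1}-\theta)-\gamma G_2(s_{k-1}-\theta)^+.$$
The first kind of gate stays in its linear range because $|s_k|\le W$. Since $s_K=0$ and layers are positively homogeneous, (3.7) follows. $\square$

**Remark 3.6.** The negative constants are a three-player effect. When $\Phi_\tau<0$, doubling at $\tau$ helps both the doubler and the player without the cube, at the expense of the other holder. This is how the recurrence escapes the monotonicity of Section 2.

## 4. AMPLIFYING THE OUTPUT

The output $s_k(n)$ tends to zero. We now add a position at which $A$ would be exactly indifferent if the output were zero, and at which $A$'s choice transfers a fixed amount between $B$ and $C$.

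### 4.1. Three paths

Let $\sigma=\frac1{100}$. Let $E_B,E_C$ be the positions of height $\sigma$ on the main $B$- and $C$-legs, and let $R$ be the position of height $\frac34$ on the return $A$-leg of node $n$. These are the *exits*.

A *path* from one position to another is a line of new positions with rational labels in $(0,1)$, its two ends being labeled $0$ and $1$. The walk moves between neighbors so that the expected label is unchanged. On reaching an end, it follows that position's existing transitions. The *amplifier* consists of

- a path $I_B$ from $E_B$ to $R$;
- a path $I_C$ from $E_C$ to $R$;
- a path $J$ from the position $F$ with label $f$ on $I_C$ to the position $Q$ with label $q$ on $I_B$.

The walk cannot enter the amplifier from the star, so Proposition 3.3 remains valid.

Let $H_m$ agree with $v^A_m$ at the exits and be affine along each path. The *margins* at level $m$ are $H_{m,B}+\frac12$ and $H_{m,C}+\frac12$. A label is *accepting*, a *crossing*, or *refusing* according as the larger margin is positive, zero, or negative. The exits $E_B,E_C$ are accepting and $R$ is refusing.

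Put $\rho=\sigma/c$ and $D=(1-u)/4$, and let
$$\xi=(1-\sigma)u-\sigma+2\rho+4(1-\rho)u\in(0,1).$$

**Lemma 4.1.** *The labels can be chosen independently of the gates, with gaps at most $\delta$, so that the following hold when $W$ is small.*

1. *At every level $m$, no position is a crossing. Moreover, $2H_{m,A}>2$ at each accepting position adjacent along a path to a refusing one.*
2. *At every level $m\ge K$, the accepting positions are those up to a fixed label $x_1$ on $I_B$ and $I_C$, and those up to a fixed label $p$ on $J$. These labels belong to positions, and $0.7<f<x_1<q$.*
3. *With $\eta=(q-x_1)/(1-x_1)$,*
$$(1-p)(1-f/x_1)\,\xi=4p\eta D,\qquad (1-p)(1-f/x_1)>\tfrac1{150}. \tag{4.1}$$

The proof is in Appendix A. Let $P_*$ be the position with label $p$ on $J$. The evaluation is affine along each path, so the step size is still at most $\delta$.

### 4.2. Play on the amplifier

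**Lemma 4.2.** *Let $W$ be small. In every equilibrium, $B$ and $C$ never double on the amplifier, and hence $v^A_k=H_k$. When $A$ is a holder at level $k\ge1$, player $A$ follows an optimal stopping rule, and has payoff greater than $2$ at each position of the amplifier that is refusing at level $k-1$. In particular, $A$ doubles only at accepting positions, with outcome $2H_{k-1}$.*

*Proof.* Use induction, with $m=k-1$. We construct a barrier $2\psi$ for $B$ on the amplifier. The same argument, with the letters exchanged, gives one for $C$.

For $m=0$ let $\psi=H_{0,B}$. For $m\ge1$ let
$$\psi=\Delta-\tfrac12v^B_{m,A},\qquad \Delta=H_{m-1,B}-H_{m-1,C}.$$
The function $\Delta$ is harmonic and an optimal stopping value is superharmonic, so $\psi$ is subharmonic. We claim that for $m\ge1$,
$$v^B_{m,B}\le\psi\le v^C_{m,B},\qquad \psi<H_{m,B}. \tag{4.2}$$

At $E_B$ and $E_C$, formula (3.3) puts each coordinate of $v^j_m$ within $0.05$ of that of $-\bar u_me_j$, and gives $|\Delta|\le0.06$. Hence $|\psi+\bar u_m/2|\le0.085$, and (4.2) holds there because $\frac32\bar u_m>0.135$. At $R$ we have $v^B_m=v^C_m=e_A$ and $\psi=-1<H_{m,B}$. The last inequality in (4.2) now extends from the exits by subharmonicity.

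For the other two, run $A$'s level-$m$ rule for last doubler $j\in\{B,C\}$ until it stops or reaches an exit. Let $Z$ be the final value of $\Delta$, minus half the reward that $A$ would receive there if the last doubler were $B$. At a stop,
$$Z=\Delta-H_{m-1,A}=2H_{m-1,B},$$
which is $B$'s payoff. At an exit, $Z=\psi$. For $j=B$ this gives $v^B_{m,B}\le\mathbb EZ=\psi$. For $j=C$ it gives $v^C_{m,B}\ge\mathbb EZ\ge\psi$, since no rule earns $A$ more than $v^B_{m,A}$ when the last doubler is $B$. This proves (4.2).

When $B$ is a holder at level $k$, its payoff is at least $0.11$ at $E_B$ and $E_C$, where $2\psi\le0.04$. Its payoff is at least $-1$ at $R$, where $2\psi\le-\frac32$. Also $v^B_{m,B}\le H_{m,B}<1$ throughout the amplifier. By Lemma 3.1, $2\psi$ is a barrier and all exits are slack.

If the holders are $B$ and $C$, Lemma 3.2(2), applied inward from the exits, shows that nobody doubles.

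Suppose the holders are $A$ and $B$; the case of $A$ and $C$ is the same. If $m\ge1$, then (4.2) and Lemma 3.2(1) show that $B$ never doubles.

If $m=0$, the crossings on $I_B$ and $I_C$ are at $0.52/0.77<f$, so all of $J$ is refusing. At a refusing position, $A$'s double pays $B$ the amount $-1>2\psi$. Thus Lemma 3.2(1), applied from $R$, covers all refusing positions. Lemma 3.2(3) covers the last accepting position on each of $I_B$ and $I_C$, since $B$ is asked second. Before that position, $2H_{0,A}$ is a barrier for $A$ with $E_B$ and $E_C$ slack, so Lemma 3.2(2) covers the rest.

Player $A$ is left with an optimal stopping problem, whose value is concave along each path. By Lemma 4.1(1), this value exceeds $2$ at accepting positions adjacent to refusing ones. It equals $2$ at $R$. By concavity it exceeds $2$ at all refusing positions of $I_B$ and $I_C$, and then at those of $J$. A refused double pays only $2$. $\square$

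### 4.3. Reading the output

*Proof of Theorem 1.2.* Build the star from Lemmas 3.4 and 3.5, taking $\gamma<1$ small enough that $W$ is small, and attach the amplifier. The entries of the layer and of $\zeta_0$ are bounded by an absolute constant, so $1/\gamma$ can be a polynomially bounded integer. For fixed $\delta$ the construction takes polynomial time.

Let $k>K$, let $j\in\{B,C\}$, and put $X=v^j_k-2H_{k-1}$. By Lemma 4.2, $X_A$ is the value of a stopping problem with reward $0$ at accepting positions. It is positive at $E_B$ and $E_C$, and (3.5) gives
$$X_A(R)=-4D+s_{k-1}(n).$$

On $I_B$ and $I_C$, concavity makes $X_A$ positive before $x_1$, so $A$ can stop only at $x_1$. In fact $A$ surely stops there. Otherwise $A$'s payoff would be affine along the path and at most $2$, contrary to Lemma 4.2. Hence
$$X(F)=(1-f/x_1)X(E_C),\qquad X(Q)=\eta X(R).$$
Similarly, on $J$ player $A$ can stop only at $P_*$. Stopping gives $X(P_*)=0$, and never stopping gives
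$$X(P_*)=(1-p)(1-f/x_1)X(E_C)+p\eta X(R). \tag{4.3}$$
So $A$ surely doubles if the $A$-coordinate of (4.3) is negative, and never doubles if it is positive.

Take $j=C$. Then $X_A(E_C)=\xi$ by (3.3), and by (4.1) the $A$-coordinate of (4.3) equals $p\eta\,s_{k-1}(n)$. Set $k_0=K+2$. For $k=k_0+m$, equation (3.7) gives $s_{k-1}(n)=\gamma^{m+2}\zeta_{m+1}(n)$. Part (1) now follows from Lemma 3.4.

At $R$, the $B$- and $C$-coordinates agree for both $H_{k-1}$ and $X$. In particular $H_{k-1,B}(P_*)-H_{k-1,C}(P_*)$ does not depend on $k>K$. Moreover,
$$X_B(E_C)-X_C(E_C)=3\big((1-\sigma)u-\sigma+2\rho\big)>3u>0.48.$$
By (4.1) and (4.3), the two values in part (2) differ by more than $0.48/150>1/400$.

Finally, suppose $M$ halts. By (3.7), each $s_k(h)$ has the form $a+a'\gamma^k$ for all large $k$, with $a'\ne0$ when $h=n$. The numbers $\lambda$, and hence all payoffs on the star, eventually have this form too. For each $j\in\{B,C\}$, the $A$-coordinate of (4.3) eventually has a constant nonzero sign. So the payoffs on the amplifier, and the outcomes of all doubles, also eventually have this form. Such sequences converge, and any inequality between two of them eventually has a constant truth value. This proves part (3). $\square$

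*Proof of Corollary 1.3.* For (1), take any machine, make it record in its state the parity of the number of steps performed, and mark the odd states. If it halts, the regions and payoffs converge in every equilibrium. If it does not, they converge in no equilibrium. Thus the halting problem reduces to both questions.

For (2), use a machine that alternates between runs of marked states and runs of unmarked states, with run lengths tending to infinity. Every infinite arithmetic progression of levels meets both cases of Theorem 1.2(1) infinitely often. $\square$

## 5. CONCLUDING REMARKS; LIMITATIONS AND FUTURE WORK

Under the three-player rules of [JLM+], small steps do not force the decision regions to have a limit, and the existence of a limit is undecidable. By Proposition 1.1, three is the least number of players for which convergence of payoffs is undecidable. A positive answer to the limiting-shape question must therefore use properties of the particular walk.

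The result has the following limitations.

- Our walks are designed for the purpose, and different positions may share an evaluation. We make no claim about the uniform six-direction walk or about Brownian motion in the triangle.
- The transition probabilities are tuned exactly, and $A$'s incentive at $P_*$ is exponentially small in $k$. The theorem concerns exact stationary equilibria, with the cube held by two players.

They suggest two questions.

- For a fixed transition graph and small steps, are the decision regions eventually periodic for almost every choice of transition probabilities?
- Does the theorem survive if the walk must move between neighbors of the triangular lattice, with all six probabilities bounded below?

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

*Proof of Lemma 3.1.* An opponent $l$ whose answer decides the outcome compares $2v_l$ with $-1$. Backward induction over the two answers shows that both can fold only if both have $v_l\le-\frac12$, and that both do fold if these inequalities are strict. This gives the first three assertions.

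If $v_i\le1$, the opponents' coordinates sum to at least $-1$. Either one of them exceeds $-\frac12$, or both equal $-\frac12$ and $2v=e_i$. $\square$

*Proof of Lemma 3.2.* At $P\in S$, let $\alpha$ be the probability that the other holder doubles when asked, and let $\pi\ge\varphi(P)$ be what that double pays $l$. Let $P'$ be the next position. Since $l$ may pass,
$$(Y-\varphi)(P)\ge\alpha\big(\pi-\varphi(P)\big)+(1-\alpha)\,\mathbb E(Y-\varphi)(P'). \tag{A.1}$$
A negative minimum of $Y-\varphi$ on $S$ would spread to all successors. This is impossible because the walk leaves $S$, so $Y\ge\varphi$.

If $P$ has a slack successor, a step pays $l$ more than $\varphi(P)$, while $l$'s own double pays at most $\varphi(P)$. So $l$ can double only if $l$ is asked first, $\alpha=1$, and $\pi=\varphi(P)$. This gives (3), and with (A.1) it gives (1). In case (2), the holder asked second passes by (3), and therefore so does the first. Then (A.1) shows that $P$ is slack for both. $\square$

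*Proof of Lemma 3.4.* View the tape as two stacks, the right one beginning at the scanned cell. Following [SS], encode a stack $a_1a_2\dots$ by $x=\sum_i(2a_i+1)4^{-i}$. This is rational, since the tape is eventually zero. The top bit is $(4x-2)^+-(4x-3)^+$. Popping gives $4x-1-2a_1$, and pushing $a$ gives $(x+1+2a)/4$.

Encode a configuration by the constant $1$, the two stacks, and the indicators of the states. For each instruction, the new value $y\in[0,1]$ of a coordinate is affine in the stacks and their top bits. Let $\chi$ and $\chi'$ indicate whether the current state and scanned bit match that instruction. The updated coordinate is the sum over instructions of $(\chi+\chi'+y-2)^+$. Halting states are given instructions that change nothing. One machine step is thus a composition of three linear maps, separated by two applications of the positive part.

Represent a vector $y$ by the pair $(y,-y)$. A linear map $G=G_+-G_-$ with $G_\pm\ge0$ takes one layer, since $Gy=-G_-y-G_+(-y)$, and similarly for $-Gy$. The positive part takes two layers:
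$$(y,-y)\mapsto(-y^+,y)\mapsto(y^+,-y^+).$$
So one machine step takes seven layers.

Arrange blocks of coordinates $0,\dots,6$ in a cycle, each updated from its predecessor by the appropriate layer. Together they form a single layer. Initialize block $i$ with the result of applying the first $i$ layers to the initial configuration. At time $m$, block $0$ then holds the configuration after $\lceil m/7\rceil$ steps.

Append a last coordinate, initially $0$. Update it from block $0$ to the sum of the unmarked indicators minus the sum of the marked ones. This coordinate has the required values, and if the machine halts, every block is eventually constant. $\square$

*Proof of Lemma 4.1.* It suffices to treat the levels $m\le K$. For $m>K$, the function $H_m$ differs from $H_K$ by $O(W)$, and the conditions imposed on it are finitely many strict inequalities.

*Level $K$.* We have $0.017<\rho<0.0175$ and $0.2<D<0.21$. Let
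$$\beta=\tfrac12+(1-\rho)u+2\rho\in(0.69,0.71),\qquad x_0=\frac{\beta}{\beta+D}.$$
At label $x$ on $I_B$, player $B$'s margin is $\beta(1-x/x_0)$, and $C$'s is smaller by $3\rho(1-x)$. On $I_C$ the roles are exchanged. Since $1-x_0>0.21$, we have $3\rho(1-x)>0.01$ for $x\le x_0$.

On $I_C$, player $B$'s margin vanishes at the label $(\beta-3\rho)/(\beta-3\rho+D)\in(0.7,x_0)$. Take $f$ slightly larger. Then $B$'s margin at $F$ is negative, and $C$'s margin is $z=\beta(1-f/x_0)>0.01$.

For $q\in(x_0,1)$, the margins of $B$ and $C$ at $Q$ are $-y$ and $-y'$, where
$$y=D\,\frac{q-x_0}{1-x_0},\qquad y'=y+3\rho(1-q)>0.01.$$
So $B$'s margin is negative on all of $J$, and the only crossing on $J$ is $p_0=z/(z+y')$.

The ratio $y/y'$ increases from $0$ to $1$ with $q$. Let $q_0$ be the point where it equals $\xi/(4\beta)$. Regard the equation in (4.1) as defining $p$ from $q$ and $x_1$. This $p$ is strictly increasing in $x_1$, and at $x_1=x_0$ it satisfies
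$$\frac p{1-p}=\frac{z\xi}{4\beta y}.$$
Hence $p=p_0$ at $(q,x_1)=(q_0,x_0)$, while $p<p_0$ for $q>q_0$ and $x_1\le x_0$. At $(q_0,x_0)$ we also have
$$(1-p)(1-f/x_1)=\frac{zy'}{\beta(z+y')}>\frac{0.005}{0.71}>\frac1{150}.$$

*All levels $m\le K$.* The quantity $2H_{m,A}$ equals $2$ minus twice the sum of the margins. At a crossing it therefore exceeds $2$, unless both margins vanish.

On $I_B$ and $I_C$ the margin vector runs along a line that misses the origin. So by excluding finitely many values of the rational number $f$, we can arrange that at each level $m\le K$ the position $F$ is not a crossing, and the margin vectors at $F$ and $Q$ are linearly independent when $q=q_0$. The independence persists for $q$ near $q_0$. Each path then has finitely many crossings, and the two margins never vanish together. By compactness there is $\mu\in(0,\delta)$ such that, for all $q$ near $q_0$, we have $2H_{m,A}>2$ within distance $\mu$ of every level-$m$ crossing.

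Choose a rational $q$ slightly above $q_0$, and then a rational $x_1$ slightly below $x_0$. Avoiding finitely many values, we can ensure that none of $q,x_1,p$ is a crossing at any level $m\le K$. We can also ensure that $f<x_1$, that $x_0-x_1<\mu$, that $0<p_0-p<\mu$, and that the inequality in (4.1) holds.

Finally, add rational labels until all gaps are below $\mu$. In doing so, avoid all crossings, the interval $(x_1,x_0]$ on $I_B$ and $I_C$, and the interval $(p,p_0]$ on $J$. This gives (2) and (3). Adjacent accepting and refusing positions have a crossing between them, which gives (1). $\square$
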